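# Sets of tilts with ill-behaved central paths in convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central path of a convex program can zig-zag with infinite variation. We ask for how many values of $s$ a coordinate $x$ can keep infinite variation when the objective is tilted by $-sx$. For a self-concordant barrier on a convex body, these values form a $G_\delta$ set of logarithmic capacity zero. We construct examples showing that every such subset of $[-1,1]$ occurs: in $\mathbb R^3$ for the universal barrier, and in $\mathbb R^n$, $n\ge10$, simultaneously for all barriers with parameter at most $n$. The data can be $C^\infty$ if the set is also compact and has upper box dimension zero. For the paths of penalty methods on a half-plane, with an objective of class $C^q$, $2\le q<\infty$, the largest possible Hausdorff dimension of the set is $1/(q-1)$.

**Key words.** Central path – Convex optimization – Self-concordant barrier – Logarithmic capacity – Penalty function methods

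## 1. Introduction

Interior point methods solve a convex program by following its central path. For analytic data this path converges under mild assumptions, as shown by Monteiro and Zhou [13]. Gilbert, Gonzaga and Karas [8] discovered that smoothness does not suffice. They built convex functions $F(x,y)$, even of class $C^\infty$, for which the penalty path of $\min\{F(x,y)\mid y\ge0\}$ has infinite variation in $x$. They also conjectured that an infinitely long zig-zag survives when one of their problems is treated with the universal barrier of Nesterov and Nemirovskii [15].

Bolte and Pauwels [4] later found a Legendre function on a square with a nonconvergent central path. That function is continuous up to the boundary, so it is not a self-concordant barrier. Allamigeon, Gaubert and Vandame [1] constructed linear programs whose central paths make exponentially many turns, whichever self-concordant barrier is used.

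Each of these examples is designed for one objective, and one may expect a small change of the objective to remove the oscillations. This paper determines how resistant a zig-zag can be. We add a term $-sx$ to the objective, and call the tilt $s\in[-1,1]$ *bad* if $x$ has infinite variation along the resulting path.

For self-concordant barriers on convex bodies we obtain an exact answer. We first bound the variation by a logarithmic potential evaluated at $s$, so that the bad tilts form a $G_\delta$ set of logarithmic capacity zero. Our main construction shows that this is the only restriction. Given any probability measure on $[-2,2]$, we build a body in $\mathbb R^n$ whose central path has, for every $|s|\le1$, a length comparable to the potential of that measure, up to an additive constant.

The construction works for the universal barrier whenever $n\ge3$. It also works for all barriers with parameter $\nu$ at once, provided that $(1+\sqrt\nu)^2<2(n-1)$. With $C^\infty$ data we realize every compact subset of $[-1,1]$ that has capacity zero and upper box dimension zero. Already the set $\{0\}$ gives the behavior conjectured in [8], although for a different function.

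Finally, we return to the planar penalty paths of [8], for which the bad tilts can be much more numerous. With data of class $C^q$, $2\le q<\infty$, their Hausdorff dimension can be $1/(q-1)$ and no larger. With $C^\infty$ data they can have positive capacity. Self-concordance therefore reduces the possible size of the set of bad tilts, though it does not prevent zig-zags.

Some ideas come from elsewhere. The model for our upper bound is Beurling's theorem [3], by which a holomorphic function on the disk with finite Dirichlet integral has finite variation on all radii outside a set of capacity zero. As in [1], we treat many barriers at once by using only that central points lie well inside their level sets. Penalty paths are shadow boundaries of epigraphs, and the lengths of shadow boundaries have been studied for almost all directions [9, 16] and for typical bodies [18].

## 2. Background

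Let $K\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior. A *$\nu$-barrier*, $\nu\ge1$, is a convex $C^3$ function $\Phi$ on $\operatorname{int}K$ that tends to $+\infty$ at the boundary and satisfies
$$|D^3\Phi(z)[h,h,h]|\le2\|h\|_z^3,\qquad|\nabla\Phi(z)^\top h|\le\sqrt\nu\,\|h\|_z,$$
where $\|h\|_z^2=h^\top\nabla^2\Phi(z)h$. Its gradient is a diffeomorphism onto $\mathbb R^n$. Set $\kappa=(1+\sqrt\nu)^2$. We use the following facts [14, Sections 4.1–4.2], valid for $z\in\operatorname{int}K$.

- **(B1)** If $\|h\|_z\le1$, then $z+h\in K$.
- **(B2)** If $z'\in K$, then $\nabla\Phi(z)^\top(z'-z)\le\nu$.
- **(B3)** If $z'\in K$ and $\nabla\Phi(z)^\top(z'-z)\ge0$, then $\|z'-z\|_z\le\kappa-1$.

The *universal barrier* is $z\mapsto\log\operatorname{vol}(K-z)^\circ$, where the circle denotes the polar body. It is an $n$-barrier [11], and so is the entropic barrier [5].

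The central path of an objective $c$ is
$$\mu\in(0,\infty)\mapsto z(\mu)=\operatorname{argmin}\{c^\top z+\mu\Phi(z)\}.$$
Differentiating $c+\mu\nabla\Phi(z(\mu))=0$ gives
$$\dot z=\mu^{-2}\,\nabla^2\Phi(z)^{-1}c=-\mu^{-1}\,\nabla^2\Phi(z)^{-1}\nabla\Phi(z).\tag{1}$$
The *gap* of $z$ is $c^\top z-\min_{z'\in K}c^\top z'$. We write $R_c$ for the length of the interval $c^\top K$.

**Lemma 1.** *Let $c\ne0$. The gap of $z(\mu)$ increases with $\mu$, is at most $\nu\mu$, and takes every value in $(0,R_c/\kappa)$. If an affine function $\ell$ is nonnegative on the slice $S=\{z'\in K\mid c^\top z'=c^\top z(\mu)\}$, then $\ell(z(\mu))\ge\kappa^{-1}\max_S\ell$.*

*Proof.* The first two claims follow from (1) and (B2). Let $z=z(\mu)$ and $z'\in S$. By (B3) and (B1), the point $z''=z-(z'-z)/(\kappa-1)$ is in $S$. Since $z=z'/\kappa+(1-1/\kappa)z''$, we get $\ell(z)\ge\ell(z')/\kappa$.

At the minimizer of $\Phi$ the same argument applies to every $z'\in K$, so this minimizer has gap at least $R_c/\kappa$. It is the limit of $z(\mu)$ as $\mu\to\infty$, and the remaining claim follows by continuity. □

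Now fix a vector $v\ne0$, and let $z_s$ be the central path of $c-sv$. We denote by $L(s)$ its Euclidean length, and by $V(s)$ the total variation of the tilted coordinate $x=v^\top z_s$. A tilt $s\in[-1,1]$ is *bad* if $V(s)=\infty$. Only this coordinate can be expected to benefit from the tilt, as one sees by taking a product of two problems.

The *potential* of a finite Borel measure $m$ on $\mathbb R$ is
$$U^m(s)=\int\log^+\frac1{|s-\sigma|}\,dm(\sigma)=\int_0^1m([s-r,s+r])\,\frac{dr}r.$$
A set is *polar* if some potential is infinite at all its points. For Borel sets this is equivalent to having logarithmic capacity zero. We need two facts.

- **(P1)** A nonempty polar $G_\delta$ set $E\subset[-1,1]$ carries a probability measure $m$ with $\{U^m=\infty\}=E$. This is Choquet's extension [6] of theorems of Evans and Deny.
- **(P2)** A finite measure $\pi$ with bounded potential vanishes on polar Borel sets, because $\int U^m\,d\pi=\int U^\pi\,dm<\infty$.

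As an illustration, let $b>1$ and consider a binary Cantor set whose $j$th generation consists, for large $j$, of $2^j$ intervals of length $\exp(-b^j)$. On this set, the potential of its natural measure converges or diverges with $\sum_j(b/2)^j$. The set is polar exactly when $b\ge2$.

## 3. A bound on the variation

This section gives the bound that our examples will attain. We first compare the speed of the path with the width of the sublevel sets.

**Lemma 2.** *Let $W(g)$ be the length of the interval formed by the values $v^\top z$ at the points $z\in K$ with gap at most $g$. The variation of $v^\top z(\mu)$ is at most*
$$\frac{\sqrt\nu}2\int_0^1W(g)\,\frac{dg}g+\frac\nu2R_cR_v.$$

*Proof.* By (1), $\|\mu\dot z\|_z\le\sqrt\nu$, so both points $z\pm\mu\dot z/\sqrt\nu$ are in $K$. Their gaps are nonnegative and have sum at most $2\nu\mu$. Hence
$$|v^\top\dot z|\le\frac{\sqrt\nu}{2\mu}W(2\nu\mu).$$
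By (B1), the dual local norms of $c$ and $v$ are at most $R_c/2$ and $R_v/2$. Thus (1) also gives $|v^\top\dot z|\le R_cR_v/(4\mu^2)$. Integrate the first bound over $\mu\le1/(2\nu)$ and the second over $\mu\ge1/(2\nu)$. □

The widths for all tilts are determined by one convex function, the *marginal function*
$$f(x)=\min\{c^\top z\mid z\in K,\ v^\top z=x\},\qquad x\in I=v^\top K.$$
Set
$$f_s(x)=f(x)-sx-\min_\xi\,(f(\xi)-s\xi),\qquad J_s(g)=\{x\mid f_s(x)\le g\}.\tag{2}$$
For the objective $c-sv$ we have $W(g)=|J_s(g)|$. The *slope measure* of $f$ is the image under $f'$ of Lebesgue measure on $I$.

**Lemma 3.** *Let $m$ be the slope measure of $f$. For every real $s$,*
$$U^m(s)-C\le\int_0^1|J_s(g)|\,\frac{dg}g\le2U^m(s)+C,$$
*where $C$ depends only on an upper bound for $|I|$.*

*Proof.* By Fubini's theorem, the middle term equals $\int_I\log^+(1/f_s(x))\,dx$. Let $x_0$ minimize $f_s$ and put $x'=(x+x_0)/2$. Convexity gives, for almost every $x$,
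$$\tfrac12|x-x_0|\,|f'(x')-s|\le f_s(x)\le|I|\,|f'(x)-s|.$$
Take $\log^+$ of the reciprocals and integrate. The function $\log^+(2/|x-x_0|)$ has a bounded integral, and the substitution $x\mapsto x'$ produces the factor 2. □

**Theorem 1.** *For every $\nu$-barrier on $K$ and every $|s|\le1$,*
$$V(s)\le\sqrt\nu\,U^m(s)+C,$$
*where $m$ is the slope measure and $C$ depends only on $K,c,v,\nu$. The bad tilts form a polar $G_\delta$ set.*

*Proof.* The inequality combines Lemmas 2 and 3, and it shows that the set is polar. The function $V$ is a supremum of continuous functions of $s$, one for each finite set of values of $\mu$. Hence the sets $\{V>j\}$ are open. □

**Corollary 1.** *Let the coordinates of $c$ be independent random variables whose laws have bounded potentials. Almost surely, every self-concordant barrier on $K$ has a central path of finite length for $c$.*

*Proof.* Let $v$ be a coordinate vector, and condition on the other coordinates of $c$. By Lemma 3 and (P2), the integral in Lemma 2 is almost surely finite. This integral does not depend on the barrier. □

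For instance, it suffices to draw each coordinate from the natural measure on the Cantor set of Section 2, with $b<2$.

## 4. Examples with a prescribed potential

We now reverse Theorem 1. Suppose that the interval $J_s(g)$ hardly shrinks while $g$ decreases by a large factor. Using a new variable $y$, we place over this interval a triangular sublevel set whose apex is almost above one endpoint. Central points are drawn toward that endpoint, and we switch endpoints from one level to the next. The difficulty is to do this for all tilts with a single convex function.

The ingredients are a number $\theta\in(0,1/4]$, a probability measure $m$ on $[-2,2]$, and two sequences
$$\rho_k=\theta^k,\qquad\tau_0=1,\quad0<\tau_{k+1}\le\theta^3\tau_k.\tag{3}$$

Let $f:\mathbb R\to\mathbb R$ be the convex function with $f(0)=0$ whose derivative is $-2$ for $x<0$, the quantile function of $m$ on $(0,1)$, and $2$ for $x>1$. For $|s|\le1$, define $f_s$ and $J_s$ by (2), and put
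$$w_k=w_k(s)=|J_s(\tau_k)|.$$
Since $|f_s'|\ge1$ outside $[0,1]$, we have $J_s(1)\subset[-1,2]$ and $w_k\le3$.

Let $\lambda_{s,k}$ be the affine function that maps $J_s(\tau_k)$ onto $[0,1]$ and is increasing for even $k$, decreasing for odd $k$. For $k\ge1$, a tilt $s\in[-1,1]$ is called *$k$-flat* if
$$w_{k-1}\le(1+\theta)w_k\qquad\text{and}\qquad w_k\ge\rho_k.\tag{4}$$
In that case
$$-\theta\le\lambda_{s,k}\le1+\theta\quad\text{on }J_s(\tau_{k-1}).\tag{5}$$
The apexes of level $k$ will lie above the points of
$$A_k=\{\lambda_{s,k}^{-1}(1-\theta)\mid s\text{ is }k\text{-flat}\}.$$

The next lemma shows that apexes intended for different tilts do not interfere. Seen from a flat tilt, each apex is either expensive or on the correct side.

**Lemma 4.** *Let $s$ be $k$-flat and $a\in A_k$. If $f_s(a)\le\tau_k/\theta$, then $\lambda_{s,k}(a)\ge1-3\theta$.*

*Proof.* Let $a$ come from the $k$-flat tilt $s'$. Write $\tau=\tau_k$, $\lambda=\lambda_{s,k}$, $\lambda'=\lambda_{s',k}$, $J=J_s(\tau)$ and $J'=J_{s'}(\tau)$.

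The function $d=f_s-f_{s'}+\tau$ is affine and nonnegative on $J'$, and $d(a)\le2\tau/\theta$. Since $\lambda'(a)=1-\theta$, it follows that
$$0\le d\le2\tau/\theta^2\quad\text{on }J'.$$
On $J'$ we then have $f_s\le d\le\tau_{k-1}$. By (4), $|J'|\le(1+\theta)|J|$.

By (5) applied to $s'$, we have $d\ge-2\tau/\theta$ on $J_{s'}(\tau_{k-1})$. At the endpoints of that interval, therefore,
$$f_s=d+\tau_{k-1}-\tau\ge(\theta^{-3}-1-2/\theta)\,\tau>\tau/\theta.$$
The interval $J_s(\tau/\theta)$ contains $a$ and neither of these endpoints. It also contains $J$, so $J\subset J_{s'}(\tau_{k-1})$.

Let $\bar x=\lambda^{-1}(1)\in J$. By (5), $\lambda'(\bar x)-\lambda'(a)\le2\theta$. Since $\lambda$ and $\lambda'$ have the same orientation,
$$1-\lambda(a)=\frac{|J'|}{|J|}\bigl(\lambda'(\bar x)-\lambda'(a)\bigr)\le2\theta(1+\theta)\le3\theta.\qquad□$$

*Example 1.* Let $\psi$ vanish on $(-\infty,0]$, interpolate linearly the values $\psi(\rho_{k+1})=\tau_k$ for $k\ge0$, and keep its last slope beyond $\rho_1$. By (3), $\psi$ is convex. Let $F^0$ be the largest convex function on $\mathbb R^2$ such that
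$$F^0(x,y)\le f(x)+\psi(y)\ \text{ on }\mathbb R^2,\qquad F^0(a,\rho_k)\le f(a)+\tau_k\ \text{ for }k\ge1,\ a\in A_k.\tag{6}$$
Fix an even $C^\infty$ probability density $\varphi$ supported in $[-1,1]^2$. The objective function is
$$F(x,y)=\int F^0\bigl((x,y)+\theta^2y^2\xi\bigr)\,\varphi(\xi)\,d\xi.\tag{7}$$
□

The function $f(x)+\psi(\theta y)$ satisfies the constraints (6). Hence $F^0$ exists, and
$$f(x)+\psi(\theta y)\le F^0(x,y)\le f(x)+\psi(y).\tag{8}$$

The averaging (7) will be needed in Section 5. It preserves convexity. Indeed, $\int F^0((x,y)+r\xi)\varphi(\xi)\,d\xi$ is convex in $(x,y,r)$ and even in $r$, hence nondecreasing in $r\ge0$, and we substitute for $r$ a nonnegative convex function.

Jensen's inequality gives $F\ge F^0$, and clearly $F(x,0)=f(x)$. We write $F_s=F-f+f_s$ and $F_s^0=F^0-f+f_s$ for the tilted functions, whose minimum value is zero.

**Lemma 5.** *Let $s$ be $k$-flat, and use the coordinates $\lambda=\lambda_{s,k}(x)$ and $\zeta=y/\rho_k$. Then*

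*(i) $\zeta\le\lambda+3\theta+2\theta F_s/\tau_k$ on $\mathbb R^2$;*

*(ii) $F_s\le2\tau_k$ at the points $(\lambda,\zeta)=(0,0)$, $(1,0)$ and $(1-\theta,1-\theta)$.*

*Proof.* (i) We first show that, for all $x$,
$$0\le\lambda(x)+\theta+\theta f_s(x)/\tau_k.\tag{9}$$
Only the case $\lambda(x)<-\theta$ needs proof. The function $f_s$ vanishes at a point with $\lambda\in[0,1]$, and by (5) it is at least $\tau_{k-1}$ where $\lambda=-\theta$. Convexity gives $f_s(x)\ge\tau_{k-1}|\lambda(x)|/2$, which implies (9).

It suffices to prove (i) for $F^0_s$. That inequality says that a certain affine function lies below $F^0$. By maximality of $F^0$, we need only check that this affine function satisfies (6). This amounts to
$$y/\rho_k\le\lambda(x)+3\theta+2\theta(f_s(x)+e)/\tau_k\tag{10}$$
in two situations: $e=\psi(y)$ with $(x,y)$ arbitrary, and $(y,e)=(\rho_j,\tau_j)$ with $x\in A_j$.

In the first situation, either $y\le\rho_{k+1}$ or $\psi(y)\ge\tau_ky/\rho_{k+1}$. In both cases
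$$y/\rho_k\le\theta+\theta e/\tau_k.$$
By (3), this also holds in the second situation when $j\ne k$. Adding (9) gives (10).

There remains the case $j=k$, in which the left side of (10) is 1. If $f_s(x)\le\tau_k/\theta$, apply Lemma 4. Otherwise add (9) to the inequality $1\le\theta f_s(x)/\tau_k$.

(ii) At the first two points, $F_s=F_s^0=\tau_k$. By (6), $F^0_s\le2\tau_k$ at $(1-\theta,1)$. Thus $F_s^0\le2\tau_k$ on the triangle
$$\zeta\ge0,\qquad(1-\theta)\zeta\le\lambda\le1-\theta\zeta.$$
This triangle contains the square with center $(1-\theta,1-\theta)$ and half-side $\theta^3$. Since $w_k\ge\rho_k$, the average (7) at this center uses only points within $\theta^2\rho_k\le\theta^3$ of it in each of the coordinates $\lambda,\zeta$. □

We now put the problem in the format of Nesterov and Nemirovskii. Splitting $y$ into several variables increases the pull toward the apex.

*Example 2.* For $n\ge3$ and $|s|\le1$, minimize $t-sx$ over
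$$K=\{(x,y_1,\dots,y_{n-2},t)\mid y_i\ge0,\ \ F(x,y_1+\dots+y_{n-2})\le t\le3\}.\qquad□$$

By (8), $K$ is a convex body. In terms of the gap $g=t-sx-\min_\xi(f(\xi)-s\xi)$, the constraint $F\le t$ reads $F_s\le g$. When $g\le1$ the constraint $t\le3$ is redundant, because then $|x|\le2$.

The marginal function of $K$ is $f$, restricted to the interval $\{f\le3\}$. This interval has length at most 5 and contains $[0,1]$ and $J_s(1)$. The slope measure is $m$ plus atoms at $\pm2$, which contribute nothing to the potential on $[-1,1]$.

We fix $n$ and $\nu$ and work in one of two settings.

- **(A)** $(1+\sqrt\nu)^2<2(n-1)$, and every $\nu$-barrier on $K$ is *admissible*.
- **(B)** $\nu=n\ge3$, and only the universal barrier of $K$ is *admissible*.

Setting (A) allows $\nu=n$ as soon as $n\ge10$. It allows any given $\nu$ in sufficiently high dimension.

Assume $\theta\le1/\kappa$ and put $g_k=\tau_k/\sqrt\theta$. The point $(0,\dots,0,3)\in K$ has gap at least 3. By Lemma 1, for each $k\ge1$ the path $z_s$ has a point with gap $g_k$. Let $x_k$ be its first coordinate.

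**Lemma 6.** *There are $\theta$ and $\gamma\in(0,1/2]$, depending only on $n$ and $\nu$, such that*
$$\lambda_{s,k}(x_k)\ge\tfrac12+\gamma$$
*whenever the barrier is admissible and $s$ is $k$-flat.*

*Proof.* Let $K'$ be the body $K$ in the affine coordinates
$$\lambda=\lambda_{s,k}(x),\qquad\zeta_i=y_i/\rho_k,\qquad u=g/g_k.$$
If $u\le\theta^{-2}$, then $g\le\tau_{k-1}$. By (5) and Lemma 5(i), such points of $K'$ satisfy
$$u\ge0,\qquad\zeta_i\ge0,\qquad\sum_i\zeta_i\le\lambda+3\theta+2\sqrt\theta\,u,\qquad\lambda\le1+\theta.\tag{11}$$
Let $\Delta_\theta$ be the simplex with vertices $(0,0)$, $(1,0)$ and $(1-\theta)(1,e^i)$, where the $e^i$ form the canonical basis of $\mathbb R^{n-2}$. By Lemma 5(ii),
$$K'\supset\Delta_\theta\times[2\sqrt\theta,\theta^{-2}].\tag{12}$$

*Setting (A).* Consider the $n-1$ affine functions
$$\zeta_1,\ \dots,\ \zeta_{n-2},\qquad\lambda+4\sqrt\theta-\sum_i\zeta_i.$$
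On the slice $u=1$ they are nonnegative by (11), and each has maximum at least $1-\theta$ by (12). Apply Lemma 1 to each and add the results:
$$\lambda_{s,k}(x_k)+4\sqrt\theta\ge(1-\theta)\frac{n-1}\kappa.$$
Since $(n-1)/\kappa>1/2$, the claim holds for small $\theta$ and $\gamma$.

*Setting (B).* Take any sequence of instances with $\theta\to0$, letting $m$, the sequence $(\tau_j)$, the index $k$ and the $k$-flat tilt vary freely. By (11) and (12), the bodies $K'$ converge on bounded sets to $\Pi=\Delta_0\times[0,\infty)$.

For $z\in\operatorname{int}\Pi$, the gauges of $K'-z$ converge pointwise to the gauge of $\Pi-z$. These gauges are the support functions of the polar bodies, so the polar bodies and their volumes converge. Hence the universal barriers converge pointwise on $\operatorname{int}\Pi$, and locally uniformly by convexity.

The polar of $\Pi-z$ is a pyramid of height $1/u$ over the polar of a simplex. Up to a constant, the limit function is therefore $-\log u$ minus the sum of the logarithms of the barycentric coordinates in $\Delta_0$. Its unique minimizer on the slice $u=1$ is the barycenter, where $\lambda=(n-1)/n\ge2/3$.

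An affine change of coordinates alters the universal barrier by a constant, and a central point minimizes the barrier on its slice. Thus $\lambda_{s,k}(x_k)\to(n-1)/n$. Since the sequence was arbitrary, the claim holds with $\gamma=1/10$ for all small $\theta$. □

From now on, $\theta$ and $\gamma$ are fixed as in Lemma 6. We next show that the levels at which $s$ is not flat cause only a bounded loss.

**Lemma 7.** *For every admissible barrier, every $|s|\le1$ and every $k\ge1$,*
$$|x_{k+1}-x_k|\ge\gamma w_k-\frac{w_{k-1}-w_{k+1}}\theta-\rho_k.\tag{13}$$
*Consequently $V(s)\ge\gamma\sum_{k\ge1}w_k-6/\theta-1$.*

*Proof.* If $s$ is not $k$-flat, then $w_k\le(w_{k-1}-w_k)/\theta+\rho_k$. If $s$ is not $(k+1)$-flat, the same bound for $w_{k+1}$ gives
$$w_k\le(1+1/\theta)(w_k-w_{k+1})+\rho_{k+1}.$$
In both cases the right side of (13) is nonpositive.

Otherwise Lemma 6 applies at both levels. The point $x_k$ is at distance at least $\gamma w_k$ from the midpoint of $J_s(\tau_k)$, on the side given by the parity of $k$. The point $x_{k+1}$ is on the opposite side of the midpoint of $J_s(\tau_{k+1})$. The intervals are nested, so their midpoints differ by at most $(w_k-w_{k+1})/2$. This proves (13).

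To finish, sum over $k$, using $w_0+w_1\le6$ and $\sum_{k\ge1}\rho_k\le1$. □

**Theorem 2.** *In setting (A) or (B), let $m$ be any probability measure on $[-2,2]$, and take $\tau_k=\theta^{3k}$ in Example 2. For every admissible barrier and every $|s|\le1$,*
$$C^{-1}U^m(s)-C\le V(s)\le L(s)\le C\,U^m(s)+C,$$
*where $C$ depends only on $n$ and $\nu$. The path $z_s$ fails to converge as $\mu\to0$ exactly when $m(\{s\})>0$.*

*Proof.* Since $|J_s(g)|$ increases with $g$,
$$\int_0^1|J_s(g)|\,\frac{dg}g\le3\log(1/\theta)\sum_{k\ge0}w_k.$$
Lemmas 3 and 7 now give the lower bound.

For the upper bound, note that the diameter of $K$ is bounded in terms of $\theta$. Lemmas 2 and 3 bound the variation of $x$. By (8), a point with gap at most $\tau_k$ has $y_i\le\rho_k$, so Lemma 2 bounds the variation of each $y_i$ by a constant. Finally, $t-sx$ is monotone along the path.

If $m(\{s\})=0$, the optimal solution is unique and the path converges. Otherwise $w_k$ decreases to $m(\{s\})>0$, and (13) gives $\liminf_k|x_{k+1}-x_k|>0$. □

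**Corollary 2.** *A set $E\subset[-1,1]$ is the set of bad tilts for some convex body, some $c$ and $v$, and some self-concordant barrier if and only if it is a polar $G_\delta$ set. In either setting, each such $E$ is realized by one body for all admissible barriers, and on that body the paths with $s\in[-1,1]\setminus E$ have finite length.*

*Proof.* Necessity is Theorem 1. For sufficiency, apply Theorem 2 to the measure given by (P1), or to the uniform measure if $E$ is empty. □

In particular, the bad tilts can be dense in $[-1,1]$, and hence typical in the sense of Baire. It suffices to give positive mass to every rational point of this interval.

## 5. Infinitely differentiable examples

The function $F$ becomes smooth if $f$ is smooth and $\psi$ vanishes to infinite order at zero. We arrange both properties without losing the divergence of $\sum_kw_k$.

Let $E\subset[-1,1]$ be nonempty, compact and polar. Assume that it has *upper box dimension zero*: for each $\epsilon>0$, it can be covered by $O(r^{-\epsilon})$ intervals of length $r$ as $r\to0$.

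List the components of $(-2,2)\setminus E$ as $(\alpha_j,\alpha_j+r_j)$, with $r_1\ge r_2\ge\cdots$. The points $\alpha_1,\dots,\alpha_j$ belong to $E\cup\{-2\}$ and are $r_j$-separated. Therefore
$$r_j=O(j^{-q})\quad\text{for every }q.\tag{14}$$
Our choice of $f$ adapts the usual construction of a smooth function with prescribed critical values; see Bates and Norton [2].

*Example 3.* This is Example 2 with the following ingredients.

- *The measure.* Let $\beta$ be a $C^\infty$ function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$, with $\beta'>0$ on $(0,1)$. For $j\ge1$, let $m_j$ be the image of Lebesgue measure on $(0,1)$ under $\alpha_j+r_j\beta$. Let $m_0$ be the measure on $E$ given by (P1). Take weights $l_j$ proportional to $j^{-2}$ with sum $1/2$, and set
$$m=\tfrac12m_0+\sum_{j\ge1}l_jm_j.$$
- *The levels.* These are chosen in stages $p=1,2,\dots$. If $\tau$ is the last level chosen before stage $p$, append the levels $\theta^{3pi}\tau$ for $i=1,\dots,N$, where $N$ is so large that
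$$\sum_{i=1}^N|J_s(\theta^{3pi}\tau)|>1\quad\text{for all }s\in E.\tag{15}$$
□

Such an $N$ exists. Indeed, $U^m=\infty$ on $E$, so Lemma 3 and the monotonicity of $|J_s(\cdot)|$ show that the infinite series diverges at each $s\in E$. Its terms are continuous in $s$, and $E$ is compact.

**Lemma 8.** *The function $F$ of Example 3 is of class $C^\infty$ on $\mathbb R^2$.*

*Proof.* We begin with $f$. Put $\xi_j=m((-\infty,\alpha_j])$, and let $Q$ be the quantile function of $m$. The part of the $j$th component lying below $Q(x)$ has length $r_j\beta((x-\xi_j)/l_j)$. Since $E$ has Lebesgue measure zero, these lengths add up to $Q(x)+2$. Thus
$$f'(x)=-2+\sum_jr_j\,\beta\Bigl(\frac{x-\xi_j}{l_j}\Bigr),$$
and this formula also holds outside $(0,1)$. By (14), the series and all its differentiated series converge uniformly. Hence $f$ is $C^\infty$.

Write $F^0=f+G$. The contribution of $f$ to (7) is smooth. The contribution $\tilde G$ of $G$ vanishes for $y=0$. For $y\ne0$ it equals
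$$\tilde G(z)=\delta^{-2}\int G(z')\,\varphi\Bigl(\frac{z'-z}\delta\Bigr)dz',\qquad z=(x,y),\quad\delta=\theta^2y^2,$$
so it is smooth there. By (8), $0\le G\le\psi$. Each partial derivative of $\tilde G$ is therefore bounded, for $0<|y|\le1$, by $C|y|^{-M}\psi(2|y|)$, where $C$ and $M$ depend on the order of the derivative but not on $(x,y)$.

By construction $\tau_{k+1}/\tau_k\to0$, so $\psi(y)=O(y^q)$ for every $q$ as $y\downarrow0$. Hence $\tilde G$ and all its derivatives tend to zero as $y\to0$, uniformly in $x$. It follows that $\tilde G$ is $C^\infty$ across the axis. □

**Theorem 3.** *Let $E\subset[-1,1]$ be a nonempty compact polar set of upper box dimension zero. In either setting, the data of Example 3 are of class $C^\infty$, and for every admissible barrier the set of bad tilts is exactly $E$.*

*Proof.* Smoothness is Lemma 8. For $s\in E$, (15) gives $\sum_kw_k=\infty$, so $s$ is bad by Lemma 7. Near a point $s\in[-1,1]\setminus E$, the measure $m$ has a bounded density. Then $U^m(s)<\infty$, and $s$ is not bad by Theorem 1. □

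The Cantor sets of Section 2 have upper box dimension zero. Such a subset of $[-1,1]$ is thus the set of bad tilts of a $C^\infty$ problem when $b\ge2$. When $b<2$, no convex body and self-concordant barrier can make all its points bad.

*Additional notes*

In [8, Section 7], the central points are defined by minimizing the universal barrier of each sublevel set, rather than from one barrier on $K$. Our lower bounds hold for these centers too. In the proof of Lemma 6, the bodies $K'\cap\{u\le1\}$ converge to the prism $\Delta_0\times[0,1]$. By symmetry, the universal barrier of this prism is minimized where $\lambda=(n-1)/n$. Lemmas 6 and 7 follow as before, for small $\theta$.

Take in particular $n=3$ and $E=\{0\}$ in Example 3. Then $w_k(0)\ge1/2$, and (13) shows that these centers make infinitely many oscillations of amplitude bounded away from zero. This is the behavior predicted in [8], obtained here with a $C^\infty$ function. We do not decide whether the particular function proposed there has it. We also do not claim that the restriction on $\nu$ in setting (A) is best possible.

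## 6. Paths of penalty methods

We finally tilt the original problem of [8]:
$$\text{minimize }F(x,y)-sx\quad\text{subject to }y\ge0.$$
Here $F$ is any convex function on $\mathbb R^2$. When the solutions lie on the $x$-axis, the usual interior penalty functions all produce the path
$$\chi_s(y)=\operatorname*{argmin}_x\,\{F(x,y)-sx\}$$
(see [8, Section 2]). We assume that these sets lie in a fixed bounded interval for $|s|\le1$ and $0<y<1$.

To cover multivalued paths as well, we measure the variation by
$$H(s)=\int\#\{y\in(0,1)\mid x\in\chi_s(y)\}\,dx.$$
If $\chi_s$ is a continuous function, this is its total variation, by Banach's indicatrix theorem. The bad tilts form the Borel set $Z=\{s\in[-1,1]\mid H(s)=\infty\}$.

The upper bound rests on a one-dimensional estimate of a classical kind; compare [10, 17].

**Lemma 9.** *Let $u\in C^r[0,1]$ with $r\ge1$, and let $\pi$ be a finite measure with $\pi(A)\le|A|^{1/r}$ for all intervals $A$. Then*
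$$\int\#\{y\in(0,1)\mid u(y)=s\}\,d\pi(s)\le r\|u^{(r)}\|_\infty^{1/r}+(r+1)(2\|u\|_\infty)^{1/r}.$$

*Proof.* The critical values of $u$ have zero $(1/r)$-dimensional Hausdorff measure [7, 3.4.3], hence zero $\pi$-measure. The integral is therefore at most $\sum_A|u(A)|^{1/r}$, where $A$ runs over the components of $\{y\in(0,1)\mid u'(y)\ne0\}$.

Take finitely many components and set aside those with an endpoint at 0 or 1. Group the others, from left to right, into blocks of $r$. In all, at most $r+1$ components are left over, and each contributes at most $(2\|u\|_\infty)^{1/r}$.

The closed convex hull $B$ of a block contains more than $r$ zeros of $u'$. Rolle's theorem gives $|u'|\le\|u^{(r)}\|_\infty|B|^{r-1}$ on $B$, so the block contributes at most $r\|u^{(r)}\|_\infty^{1/r}|B|$. The hulls have disjoint interiors, and their lengths add up to at most 1. □

For the matching example we need a building block. Fix two $C^\infty$ functions $\alpha$ and $\omega$ on $\mathbb R$.

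- The function $\alpha$ is supported in $(0,1)$, has integral zero, satisfies $\alpha'\ge-1$, and equals a constant $\eta>0$ on $[1/4,1/2]$.
- The function $\omega$ is 1-periodic, has mean zero and vanishes near the integers. It satisfies $|\omega|\le1$ and $\omega'\ge-1$, with $\omega'=-1$ on $[1/4,3/4]$.

For an integer $N\ge1/\eta$, let $B_N$ be the smooth function supported in $[0,1]$ with
$$B_N'(\xi)=\alpha(\xi)+\frac{\omega(4N\xi)}{4N}\,\mathbf 1_{[1/4,1/2]}(\xi).$$
Then $B_N''\ge-1$. There are $N$ disjoint closed *marked* intervals of length $1/(8N)$ on which $B_N''=-1$ and $B_N'\ge\eta/2$. The functions $B_N$ and $B_N'$ are bounded uniformly in $N$, and $B_N^{(j)}=O(N^j)$.

*Example 4.* Let $q\ge2$ be an integer or $\infty$. Put $N_k=k+\lceil1/\eta\rceil$, $a_0=1$, $a_{k+1}=a_k/(8N_k)$, and
$$\varepsilon_k=2^{-(q+1)k}a_k^{q-2}\quad(q<\infty),\qquad\varepsilon_k=2^{-k^2}\quad(q=\infty).$$

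We define generations of intervals. Generation 0 consists of $[0,1]$. Each interval $J$ of generation $k$ has length $a_k$, and its children are the images of the marked intervals of $B_{N_k}$ under $\xi\mapsto\min J+a_k\xi$. Set
$$f_0(x)=\frac{x^2}2,\qquad f_{k+1}=f_k+h_k,\qquad h_k(x)=(\varepsilon_k-\varepsilon_{k+1})\,a_k^2\sum_JB_{N_k}\Bigl(\frac{x-\min J}{a_k}\Bigr),$$
where the sum runs over generation $k$.

By concatenating rescaled smooth steps, choose $u_k:\mathbb R\to[0,1]$ equal to 0 for $y\ge2^{-k}$ and to 1 for $y\le2^{-k-1}$. We require that it travel between 0 and 1 at least $1/a_k$ times, and that $u_k^{(j)}=O((2^k/a_k)^j)$ for each $j$. For a large constant $D$, define
$$F(x,y)=\frac{x^2}2+\sum_{k\ge0}u_k(y)h_k(x)+Dy^2.\qquad□$$

We have $\varepsilon_{k+1}\le\varepsilon_k/2$. By induction, $f_k''\ge\varepsilon_k$ on $\mathbb R$, with equality on the intervals of generation $k$.

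**Lemma 10.** *For large $D$, the function of Example 4 is convex and of class $C^q$. For $|s|\le1$, the solutions lie on the $x$-axis, and $\chi_s$ is a continuous function of $y>0$ with values in $[-1,1]$.*

*Proof.* The derivatives of order $j$ of $u_kh_k$ are $O(\varepsilon_ka_k^{2-j}(2^kN_k)^j)$. For $j\le q<\infty$, this is $O(2^{-k}N_k^q)$. For $q=\infty$, it is summable for every $j$, since $\log(1/a_k)=O(k\log k)$. Thus $F$ is $C^q$.

In the strip $2^{-k-1}\le y\le2^{-k}$ we have
$$F=(1-u_k)f_k+u_kf_{k+1}+Dy^2.$$
There, with $C$ independent of $k$ and $D$,
$$F_{xx}\ge\varepsilon_{k+1},\qquad|F_{xy}|\le C2^k\varepsilon_k,\qquad F_{yy}\ge2D-C4^k\varepsilon_k.$$
The sequences $4^k\varepsilon_k$ and $4^k\varepsilon_k^2/\varepsilon_{k+1}$ are bounded. For large $D$, the Hessian is therefore positive definite in all strips. For $y\ge1$ and for $y\le0$, $F$ is the sum of $Dy^2$ and a convex function of $x$. The Hessian is thus positive semidefinite everywhere, and $F$ is convex.

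The solutions lie on the axis because $F_y(x,0)=0$ and $F_{yy}>0$. The claim about $\chi_s$ holds because $F_{xx}>0$ for $y>0$ and $F_x=x$ for $x\notin(0,1)$. □

**Theorem 4.** *Let $2\le q<\infty$. If $F$ is convex and of class $C^q$, with bounded paths as above, then $Z$ has zero Hausdorff measure in dimension $1/(q-1)$. In Example 4, $Z$ has Hausdorff dimension exactly $1/(q-1)$. If $F$ is of class $C^\infty$, then $Z$ has dimension zero, but in Example 4 with $q=\infty$ it is not polar.*

*Proof.* Suppose that $Z$ has positive measure in dimension $1/(q-1)$. By Frostman's lemma [12, Theorem 8.8], it carries a nonzero measure $\pi$ as in Lemma 9, with $r=q-1$. The condition $x\in\chi_s(y)$ means $F_x(x,y)=s$. Apply Lemma 9 to $u=F_x(x,\cdot)$ and integrate over the bounded range of $x$. This gives $\int H\,d\pi<\infty$, a contradiction. Both upper bounds follow.

Now consider Example 4. For $J$ in generation $k$, we have $f_{k+1}'(J)=f_k'(J)$. Let $E_k$ be the union of these intervals. The sets $E_k\subset[0,1]$ are nested, and $E_k$ consists of $M_k=N_0\cdots N_{k-1}$ disjoint intervals of length $d_k=\varepsilon_ka_k$. Put $E=\bigcap_kE_k$.

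Let $s\in E$ and $k\ge0$. Then $s=f_{k+1}'(x')=f_k'(x)$, where $x$ lies in an interval $J$ of generation $k$ and $x'$ lies in a child of $J$. Consequently
$$\varepsilon_k(x-x')=f_k'(x)-f_k'(x')=h_k'(x')\ge\varepsilon_ka_k\eta/4.$$
In the $k$th strip, $\chi_s$ equals $x$ when $u_k=0$ and $x'$ when $u_k=1$. Its variation in each strip is thus at least $\eta/4$, and so $E\subset Z$.

Let $\pi$ be the measure on $E$ that gives mass $1/M_k$ to each interval of $E_k$. An interval of length at most $d_k$ has mass at most $3/M_k$.

For finite $q$, we have
$$\log M_k\sim k\log k,\qquad\log(1/d_{k+1})\sim(q-1)k\log k.$$
An interval of length $d$ therefore has mass at most $d^{1/(q-1)-o(1)}$ as $d\to0$. By the mass distribution principle, $\dim E\ge1/(q-1)$.

For $q=\infty$, we have $\log(d_k/d_{k+1})=O(k+1)$. Hence, for all $s$,
$$U^\pi(s)\le\sum_{k\ge0}\frac6{M_k}\log\frac{d_k}{d_{k+1}}<\infty.$$
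By (P2), $E$ is not polar. □

## References

1. Allamigeon, X., Gaubert, S., Vandame, N.: No self-concordant barrier interior point method is strongly polynomial. In: Proceedings of STOC 2022. arXiv:2201.02186
2. Bates, S.M., Norton, A.: On sets of critical values in the real line. Duke Math. J. **83**, 399–413 (1996)
3. Beurling, A.: Ensembles exceptionnels. Acta Math. **72**, 1–13 (1940)
4. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553–603 (2022)
5. Chewi, S.: The entropic barrier is $n$-self-concordant. arXiv:2112.10947 (2021)
6. Choquet, G.: Sur les $G_\delta$ de capacité nulle. Ann. Inst. Fourier **9**, 103–109 (1959)
7. Federer, H.: Geometric Measure Theory. Springer, 1969
8. Gilbert, J.C., Gonzaga, C.C., Karas, E.: Examples of ill-behaved central paths in convex optimization. Math. Program. **103**, 63–94 (2005)
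9. Jottrand, L.: Shadow Boundaries of Convex Bodies. Ph.D. thesis, University College London, 2012
10. Laczkovich, M., Preiss, D.: $\alpha$-variation and transformation into $C^n$ functions. Indiana Univ. Math. J. **34**, 405–424 (1985)
11. Lee, Y.T., Yue, M.-C.: Universal barrier is $n$-self-concordant. Math. Oper. Res. **46**, 1129–1148 (2021)
12. Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press, 1995
13. Monteiro, R.D.C., Zhou, F.: On the existence and convergence of the central path for convex programming and some duality results. Comput. Optim. Appl. **10**, 51–77 (1998)
14. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, 2004
15. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, 1994
16. Steenaerts, P.: Mittlere Schattengrenzenlänge konvexer Körper. Results Math. **8**, 54–77 (1985)
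17. Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics 1834, Springer, 2004
18. Zamfirescu, T.: Too long shadow boundaries. Proc. Amer. Math. Soc. **103**, 587–590 (1988)
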